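\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Local and Total Variation Berry--Esseen Bounds\\ for Sums of Monotone Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer random variable is \emph{monotone} if its characteristic function has non-increasing modulus on $[0,\pi]$. Consider a sum of independent integer variables with variance $\sigma^2$ and third-moment Lyapunov ratio $\tau\le1$. Aamand, Alon, Knudsen and Thorup showed that if the sum is monotone, then its point probabilities are within $O(\tau^2)$ of the normal density. We improve this to $O(\tau/\sigma)+e^{-\Omega(1/\tau^2)}$ and show that both terms are needed. Our main result is that if every summand is monotone, then the second term is due to a single event of probability $O(e^{-c/\tau^2})$. For such sums we obtain an $O(\tau)$ bound in total variation and a lower bound on every point probability with error $O(\tau/\sigma)$. Both have the best possible leading constant and hold however large $\sigma$ is.
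\end{abstract}

\section{Introduction}

This note concerns the normal approximation of the point probabilities of a sum of independent integer variables, which may have different distributions. Some hypothesis is needed to exclude arithmetic obstructions, and we work with the one introduced by Aamand, Alon, Knudsen and Thorup~\cite{AAKT}.

Write $f_Y(\lambda)=\E[e^{i\lambda Y}]$, and call $Y$ \emph{monotone} if $|f_Y|$ is non-increasing on $[0,\pi]$. Bernoulli, Poisson and geometric variables have this property, and it is preserved by independent sums. A monotone variable need not have a smooth distribution. For instance, it can put half of its mass on one point and spread the rest over an arbitrarily long range.

Let $X_1,\dots,X_k$ be independent integer variables with finite third moments, and let $X=\sum_jX_j$ have mean $\mu$ and variance $\sigma^2>0$. With $\varphi$ the standard normal density and $n\in\Z$, put
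\[
\tau=\frac{\sum_j\E|X_j-\E X_j|^3}{\sigma^3},\qquad t_n=\frac{n-\mu}{\sigma},\qquad
\Delta_n=\Pr[X=n]-\frac{\varphi(t_n)}{\sigma}.
\]
The letters $C,c$ denote positive universal constants, which may change from line to line. Implicit constants are also universal unless we say otherwise. We set
\[
\kappa_\infty=\tfrac16\|\varphi'''\|_\infty\approx0.092,\qquad \kappa_1=\tfrac16\|\varphi'''\|_1\approx0.252 .
\]
The main theorem of~\cite{AAKT} states that $|\Delta_n|\le C\tau^2$ whenever $X$ is monotone. Under the same hypothesis we prove the following.

\begin{theorem}\label{thm:uniform}
If $X$ is monotone and $\tau\le1$, then for every $n\in\Z$,
\begin{equation}\label{eq:uniform}
|\Delta_n|\le\frac{\kappa_\infty\tau+C\tau^{4/3}}{\sigma}+e^{-1/(48\tau^2)} .
\end{equation}
\end{theorem}

We always have $1/\sigma\le4\tau$, so this implies the bound of~\cite{AAKT}. That bound is $o(1/\sigma)$ only when $\sigma\tau^2\to0$, whereas \eqref{eq:uniform} is $o(1/\sigma)$ as soon as $\tau\to0$ and $\tau^2\log\sigma\le1/50$. For much larger $\sigma$ a single point can have probability far above $1/\sigma$, so no uniform estimate can describe the distribution. Our main result describes it for all $\sigma$, provided that the summands are monotone.

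\begin{theorem}\label{thm:main}
Suppose that each $X_j$ is monotone and that $\tau\le1$. There are numbers $r(n)$ with $0\le r(n)\le\Pr[X=n]$ such that
\begin{equation}\label{eq:main}
|\Delta_n-r(n)|\le\frac{C\tau}{\sigma(1+|t_n|^3)}\quad\text{for all }n\in\Z,
\qquad
\sum_{n\in\Z}(1+|t_n|^3)\,r(n)\le Ce^{-c/\tau^2}.
\end{equation}
Moreover,
\begin{align}
\Pr[X=n]&\ge\frac{\varphi(t_n)-\kappa_\infty\tau-C\tau^{4/3}}{\sigma}\quad\text{for all }n\in\Z,\label{eq:lower}\\
\sum_{n\in\Z}|\Delta_n|&\le\kappa_1\tau+C\tau^{11/9}.\label{eq:tv}
\end{align}
\end{theorem}

One can read $r(n)$ as the probability that $X=n$ and a certain rare event occurs, the event being the same for all $n$. By \eqref{eq:tv}, the Berry--Esseen theorem holds in total variation for sums of monotone variables, with a universal constant.

\begin{remark}
Section~\ref{sec:worst} shows that these results are sharp in three respects. The constants $\kappa_\infty$ and $\kappa_1$ cannot be lowered. For every possible pair $(\sigma,\tau)$ with $\tau\le1$, up to constant factors, some sum of monotone variables has $\max_n\Delta_n\ge c(\tau/\sigma+e^{-7/\tau^2})$. Finally, \eqref{eq:main} and \eqref{eq:lower} are false if only $X$ is assumed to be monotone. We do not determine the best constant in the exponent, and we do not know whether \eqref{eq:tv} holds under that weaker assumption.
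\end{remark}

The method also gives convergence in total variation to stable laws for sums of asymptotically negligible monotone variables, with no moment assumption (Corollary~\ref{cor:stable}). In Section~\ref{sec:tail} we use it to improve the tail estimate of~\cite{AAKT}.

Local limit theorems with rates go back a long way; see Petrov~\cite[Ch.~VII]{Petrov}. Explicit bounds under quantitative aperiodicity conditions are given in~\cite{GW,SN}, and expansions for bounded summands in~\cite{DH}. In total variation, the bounds obtained by Stein's method~\cite{BC,Fang},~\cite[Thm.~7.4]{CGS} depend on how much a distribution changes under a unit shift. For identically distributed summands, the bound in~\cite[Cor.~2.1]{Fang} contains a term of order $\sigma\tau\,d_{TV}(X-X_1,X-X_1+1)$. For the second sum in Example~\ref{ex:terms}, this term tends to infinity with $\sigma$ while $\tau$ stays small.

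For variables with densities, Bobkov, Chistyakov and G\"otze~\cite{BCG} proved a total variation bound of order $\tau$ whose constant depends on the entropic distance of the summands from normality. Bobkov and G\"otze~\cite{BG} proved local bounds that depend on the maxima of the densities. Monotonicity does not bound the discrete analogue of either quantity.

Theorem~\ref{thm:uniform} needs only classical Fourier estimates, used on a longer interval than in~\cite{AAKT}. For Theorem~\ref{thm:main} we split distributions into a regular part and a small remainder and expand the convolution. This idea is due to Prokhorov~\cite{Prokhorov}. It was used by Sirazhdinov and Mamatov~\cite{SM}, where $\kappa_1$ appears for identically distributed variables with densities, and it is applied to blocks of summands in~\cite{BCG}. The new step is Lemma~\ref{lem:regular}, which shows that monotonicity alone produces a regular part, with universal bounds.

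\section{Point Probabilities Near the Mean}\label{sec:mean}

We first collect the estimates for low frequencies, which do not use monotonicity, and then prove Theorem~\ref{thm:uniform}. Assume that $\tau\le1$. Let $\xi_j=(X_j-\E X_j)/\sigma$, $v_j=\E\xi_j^2$ and $\beta_j=\E|\xi_j|^3$, so that $\sum_jv_j=1$, $\sum_j\beta_j=\tau$ and $v_j^{3/2}\le\beta_j$. Put
\[
h_j=f_{\xi_j},\qquad H=\prod_jh_j,\qquad\gamma(u)=e^{-u^2/2},\qquad T=\frac1{4\tau}.
\]
We measure second-order errors by $\delta=\tau^2+\sum_jv_j^2$. With $\rho=\sum_j\E\xi_j^4$, which may be infinite, we have $\delta\le2\tau^{4/3}$ and, by Cauchy--Schwarz, $\tau^2\le\rho$ and $\delta\le2\rho$. The first-order correction to $\varphi$ is
\begin{equation}\label{eq:A}
A(t)=\sum_j\E\Big[\varphi(t-\xi_j)-\varphi(t)-\frac{\xi_j^2}2\varphi''(t)\Big]
=-\sum_j\E\Big[\xi_j^3\int_0^1\frac{(1-w)^2}2\varphi'''(t-w\xi_j)\,dw\Big],
\end{equation}
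where we used Taylor's formula and $\E\xi_j=0$. In particular,
\begin{equation}\label{eq:Abounds}
|A(t)|\le\kappa_\infty\tau,\qquad A(t)=-\frac{\varphi'''(t)}6\sum_j\E\xi_j^3+O(\rho).
\end{equation}

The next two lemmas are of a standard kind (compare~\cite[Ch.~V]{Petrov}), and we include short proofs. The differential equation in the second proof follows Tikhomirov~\cite{Tikhomirov}.

\begin{lemma}\label{lem:basic}
We have $T\le\sigma$, and $\sum_j(1-|h_j(u)|^2)\ge2u^2/3$ for $|u|\le T$.
\end{lemma}

\begin{proof}
Let $\tilde\xi_j$ be the difference of two independent copies of $\xi_j$. Then $\E\tilde\xi_j^2=2v_j$ and $\E|\tilde\xi_j|^3\le8\beta_j$. Since $\sigma\tilde\xi_j$ is an integer, $2v_j\le8\sigma\beta_j$, and summing gives $T\le\sigma$. Also $|h_j(u)|^2=\E\cos(u\tilde\xi_j)\le1-v_ju^2+\frac43\beta_j|u|^3$, and summing gives the second claim.
\end{proof}

\begin{lemma}\label{lem:low}
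For $|u|\le T$ and $s\in\{0,1,2,3\}$,
\begin{equation}\label{eq:derivatives}
|H^{(s)}(u)-\gamma^{(s)}(u)|\le C\tau e^{-u^2/4}.
\end{equation}
Furthermore, for all $t\in\R$,
\begin{equation}\label{eq:low}
\frac1{2\pi}\int_{-T}^TH(u)e^{-iut}\,du=\varphi(t)+A(t)+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Write $O^*(a)$ for a function bounded on $[-T,T]$ by $Ca(1+|u|)^Ce^{-u^2/3}$. Since $(y/\gamma)'=(y'+uy)/\gamma$, we have
\begin{equation}\label{eq:ode}
y(0)=0\ \text{ and }\ y'+uy=O^*(a)\quad\Longrightarrow\quad y=O^*(a).
\end{equation}
By Lemma~\ref{lem:basic} and the inequality $|h_j|\le\exp(-(1-|h_j|^2)/2)$, the product of all but at most three of the $h_j$ is $O^*(1)$. Let $H_j=\prod_{l\ne j}h_l$. As $|h_l'(u)|\le v_l|u|$ and $|h_l''|\le v_l$, the functions $H_j,H_j',H_j''$ are $O^*(1)$.

Put $e_j=h_j'+v_juh_j$. Then $e_j(0)=e_j'(0)=0$ and
\[
|e_j''|=|h_j'''+2v_jh_j'+v_juh_j''|\le\beta_j(3+|u|).
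\]
For $y=H-\gamma$ we have $y'+uy=\sum_je_jH_j$, and this sum and its first two derivatives are $O^*(\tau)$. So \eqref{eq:ode} gives $y=O^*(\tau)$. The equation and its first two derivatives then give $y',y'',y'''=O^*(\tau)$, which proves \eqref{eq:derivatives}.

Next let $R=\sum_j(h_j-1+v_ju^2/2)$, so that $|R|\le\tau|u|^3/6$ and $|R'|\le\tau u^2/2$. For $y=H-\gamma(1+R)$,
\[
y'+uy=\sum_je_jH_j-\gamma R'=R'(H-\gamma)+\sum_jh_j'(1-h_j)H_j=O^*(\delta),
\]
because $|h_j'(1-h_j)|\le v_j^2|u|^3/2$. Hence $y=O^*(\delta)$. Finally,
\[
\frac1{2\pi}\int_\R\gamma(u)(1+R(u))e^{-iut}\,du=\varphi(t)+A(t),
\]
and the range $|u|>T$ contributes $O(\tau^2)$ to this integral. This proves \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fourier inversion gives
\begin{equation}\label{eq:inversion}
\sigma\Pr[X=n]=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}H(u)e^{-iut_n}\,du .
\end{equation}
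For $T\le|u|\le\pi\sigma$, monotonicity and Lemma~\ref{lem:basic} give $|H(u)|\le|H(T)|\le e^{-T^2/3}$. By \eqref{eq:low},
\begin{equation}\label{eq:twosided}
|\sigma\Delta_n-A(t_n)|\le C\delta+\sigma e^{-1/(48\tau^2)} .
\end{equation}
Now apply \eqref{eq:Abounds} and $\delta\le2\tau^{4/3}$.
\end{proof}

\section{Point Probabilities Outside a Rare Event}\label{sec:rare}

The last term of \eqref{eq:twosided} arises because $|H|$ may stay constant over most of the range of integration. We will show that deleting a small amount of mass from a monotone distribution forces its Fourier transform to decay in an $L^{40}$ sense.

For a summable function $\nu$ on $\Z$, write $\hat\nu(\lambda)=\sum_x\nu(x)e^{i\lambda x}$ and $\nu(I)=\sum_{x\in I}\nu(x)$. We use the Fej\'er kernel
\[
\chi(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2=\int_{-1}^1(1-|s|)e^{isy}\,ds,
\]
which satisfies $0\le1-\chi(y)\le\min\{1,|y|\}$.

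The first lemma says that, at any one scale, a monotone distribution can be irregular only near one point.

\begin{lemma}\label{lem:scale}
Let $p$ be the mass function of a monotone integer variable. Suppose that $0<\Lambda\le\pi$ and $|\hat p(\Lambda)|\ge\eta>0$. Then there is $x_*\in\R$ with the following property. If $b>0$ and $0\le\nu(x)\le p(x)\min\{1,b|x-x_*|\}$ for all $x\in\Z$, then
\[
\int_{-\Lambda}^{\Lambda}|\hat\nu(\lambda)|^2\,d\lambda\le\frac{Cb}{\eta^2}.
\]
\end{lemma}

\begin{proof}
Let $Y,Y'$ be independent with mass function $p$. On $[0,\pi]$ the function $|\hat p|^2$ is non-increasing with values in $[0,1]$, so it is an average of indicators of intervals $[0,a]$. Thus for integers $n\ne0$,
\begin{equation}\label{eq:difference}
\Pr[Y-Y'=n]=\frac1\pi\int_0^\pi|\hat p(\lambda)|^2\cos(n\lambda)\,d\lambda\le\frac1{\pi|n|}.
\end{equation}
Put $h=1/\Lambda$, and let $Q(\nu)$ be the supremum of $\nu(I)$ over closed intervals $I$ of length $h$. For any $\nu\ge0$ of total mass at most $1$, the usual concentration function argument (see~\cite[Ch.~III]{Petrov}) gives
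\begin{equation}\label{eq:concentration}
\int_{-\Lambda}^\Lambda|\hat\nu|^2
\le2\int_{-2\Lambda}^{2\Lambda}\Big(1-\frac{|\lambda|}{2\Lambda}\Big)|\hat\nu(\lambda)|^2\,d\lambda
=4\Lambda\sum_{x,y}\nu(x)\nu(y)\chi(2\Lambda(x-y))\le C\Lambda Q(\nu).
\end{equation}
The last step uses $\chi(2\Lambda d)\le\min\{1,h^2/d^2\}$. Since $|\hat p|\ge\eta$ on $[-\Lambda,\Lambda]$, applying \eqref{eq:concentration} to $p$ yields an interval $J$ of length $h$ with $p(J)\ge c\eta^2$. Let $x_*$ be its midpoint.

Now take $\nu$ as in the statement, and an interval $I$ of length $h$ whose midpoint is at distance $d$ from $x_*$. If $d\le2h$, then $\nu(I)\le3bh$. If $d>2h$, then $I-J$ contains at most $2h+1\le6h$ integers, each of modulus at least $d/2$. By \eqref{eq:difference},
\[
p(I)p(J)\le\Pr[Y-Y'\in I-J]\le4h/d,
\]
and hence $\nu(I)\le2bd\,p(I)\le8bh/p(J)$. So $Q(\nu)\le Cbh/\eta^2$, and \eqref{eq:concentration} completes the proof.
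\end{proof}

The point $x_*$ depends on the scale, and there is no bound on the number of scales. We therefore delete mass near one point after another, and use the regularity gained at each step to show that the next deletion is much smaller.

\begin{lemma}\label{lem:regular}
There is a universal constant $\eps\in(0,1)$ with the following property. Let $p$ be the mass function of a monotone integer variable, and suppose that $|\hat p(\lambda_0)|\le\eps$ for some $\lambda_0\in(0,\pi]$. Then $p=\nu+\omega$, where $\nu,\omega\ge0$ and
\[
\|\omega\|_1\le\frac18,\qquad
|\hat\nu(\lambda)|\le\frac18\ \text{ for }\lambda_0<|\lambda|\le\pi,\qquad
\int_{-\pi}^\pi|\hat\nu(\lambda)|^{40}\,d\lambda\le C\lambda_0 .
\]
\end{lemma}

\begin{proof}
We take $\eps\le1/64$ and fix it at the end. No constant below depends on it. For $l\ge0$ let
\[
\eps_l=\eps^{2^l},\qquad b_l=\lambda_0\eps_l^{-5},\qquad
\Lambda_l=\max\{\lambda\in[0,\pi]:|\hat p(\lambda)|\ge\eps_l\}>0 .
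\]
Let $x_l$ be the point given by Lemma~\ref{lem:scale} for $\Lambda=\Lambda_l$ and $\eta=\eps_l$. Define $\nu_0=p$ and, for $l\ge1$, $\nu_l=w_l\nu_{l-1}$, where
\[
w_l(x)=\begin{cases}1-\chi(b_l(x-x_l))&\text{if }b_l\le\pi,\\ 1&\text{otherwise.}\end{cases}
\]
The sequence $(\nu_l)$ is non-negative, non-increasing and eventually constant. Let $\nu$ be its limit and let $\omega=p-\nu$.

We first bound the Lebesgue measure of $\Omega_l=\{\lambda\in[-\pi,\pi]:|\hat\nu_l(\lambda)|>2^l\eps_l\}$, and claim that
\begin{equation}\label{eq:level}
|\Omega_l|\le C\lambda_0\eps_l^{-9}\qquad\text{for all }l\ge0 .
\end{equation}
For $l=0$, monotonicity gives $\Omega_0\subseteq[-\lambda_0,\lambda_0]$. If $b_l>\pi$, then $|\Omega_l|\le2\pi<2b_l$. So assume that $l\ge1$ and $b_l\le\pi$.

Each $w_j$ with $j\le l$ is the Fourier transform of a complex measure on $[-b_j,b_j]$ of total variation at most $2$. Since $b_1+\dots+b_l\le2b_l$ and $\nu_l=w_1\cdots w_l\,p$, we get
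\[
|\hat\nu_l(\lambda)|\le2^l\max_{|s|\le2b_l}|\hat p(\lambda+s)| .
\]
If $\Lambda_l+2b_l<|\lambda|\le\pi$, then each such $\lambda+s$ is at distance more than $\Lambda_l$ from $2\pi\Z$, and so $\lambda\notin\Omega_l$. On $[-\Lambda_l,\Lambda_l]$ we use Markov's inequality and Lemma~\ref{lem:scale}, which applies with $b=b_l$ because $\nu_l\le w_lp$. Altogether,
\[
|\Omega_l|\le4b_l+\eps_l^{-2}\int_{-\Lambda_l}^{\Lambda_l}|\hat\nu_l|^2\le Cb_l\eps_l^{-4},
\]
which is \eqref{eq:level}.

Next we bound the mass deleted in step $l+1$. It is zero unless $b_{l+1}\le\pi$. In that case, by \eqref{eq:level} and $b_{l+1}=\lambda_0\eps_l^{-10}$,
\begin{align*}
\|\nu_l-\nu_{l+1}\|_1&=\sum_x\nu_l(x)\chi(b_{l+1}(x-x_{l+1}))
\le\int_{-1}^1(1-|s|)\,|\hat\nu_l(b_{l+1}s)|\,ds\\
&\le2^l\eps_l+\frac{|\Omega_l|}{b_{l+1}}\le C2^l\eps_l .
\end{align*}
The numbers $2^l\eps_l$ at least halve at each step, so $\|\nu_l-\nu\|_1\le C2^l\eps_l$. Also $2^l\eps_l^{1/2}\le\eps^{1/2}$ for all $l$. We can therefore fix $\eps$ so small that for all $l\ge0$,
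\[
\|\nu_l-\nu\|_1\le\eps_l^{1/2}\qquad\text{and}\qquad|\hat\nu|\le\eps_l^{1/2}\ \text{ on }[-\pi,\pi]\setminus\Omega_l .
\]
The case $l=0$ gives the first two assertions. For the third, a point of $[-\pi,\pi]$ with $\eps_{l+1}^{1/2}<|\hat\nu|\le\eps_l^{1/2}$ must lie in $\Omega_{l+1}$. Hence
\[
\int_{-\pi}^\pi|\hat\nu|^{40}\le|\Omega_0|+\sum_{l\ge0}\eps_l^{20}|\Omega_{l+1}|
\le2\lambda_0+C\lambda_0\sum_{l\ge0}\eps_l^{2}\le C\lambda_0 .\qedhere
\]
\end{proof}

We now split the distribution of a sum $X$ of independent monotone integer variables $X_j$. This step uses no moments. Let $K=2\log(1/\eps)$, let $0<\lambda_0\le\pi$, and put $d_j=1-|f_{X_j}(\lambda_0)|^2\in[0,1]$. Suppose that $m\ge43$ is an integer with
\begin{equation}\label{eq:blocks}
\sum_jd_j\ge m(K+1).
\end{equation}
We can then greedily partition the indices into $m$ blocks, in each of which the $d_j$ add up to at least $K$. The block sums $Y_1,\dots,Y_m$ are independent and monotone, and $|f_{Y_l}(\lambda_0)|\le e^{-K/2}=\eps$. Write the mass function of $Y_l$ as $\nu^{[l]}+\omega^{[l]}$ according to Lemma~\ref{lem:regular}. For $S\subseteq\{1,\dots,m\}$, let $p_S$ be the convolution of the $\nu^{[l]}$ with $l\in S$ and the $\omega^{[l]}$ with $l\notin S$. Then
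\[
\Pr[X=n]=g(n)+r(n),\qquad\text{where}\quad g=\sum_{|S|\ge43}p_S\ge0,\quad r=\sum_{|S|\le42}p_S\ge0 .
\]
If $|S|\le42$, then $\|p_S\|_1\le8^{42-m}$. If $|S|\ge43$, we integrate $|\hat p_S|$ over $\lambda_0<|\lambda|\le\pi$ by applying H\"older's inequality to forty factors $\hat\nu^{[l]}$ and bounding every other factor by $1/8$. As there are $2^m$ sets $S$,
\begin{equation}\label{eq:split}
\|r\|_1\le C4^{-m},\qquad\int_{\lambda_0<|\lambda|\le\pi}|\hat g(\lambda)|\,d\lambda\le C\lambda_04^{-m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct $r$ so that \eqref{eq:main} holds together with
\begin{equation}\label{eq:refined}
\sigma(\Delta_n-r(n))=A(t_n)+O(\delta)\qquad\text{for all }n\in\Z .
\end{equation}
Take $\lambda_0=T/\sigma\le1$ and $m=\lfloor1/(24(K+1)\tau^2)\rfloor$. Then \eqref{eq:blocks} holds by Lemma~\ref{lem:basic}. If $m\ge43$, we use the functions $g,r$ above, and we need weighted versions of \eqref{eq:split}.

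Let $\zeta$ be the sum of any subfamily of the $\xi_j$, and put $\zeta_j=\zeta-\xi_j$. Summing over this subfamily and using independence,
\begin{equation}\label{eq:third}
\E|\zeta|^3=\sum_j\E\big[\xi_j(\zeta|\zeta|-\zeta_j|\zeta_j|)\big]\le\sum_j\E\big[\xi_j^2(2|\zeta_j|+|\xi_j|)\big]\le2+\tau\le3 .
\end{equation}
If $m<43$, then $\tau\ge c$, and by \eqref{eq:third} the choice $r(n)=\Pr[X=n]$ satisfies \eqref{eq:main} and \eqref{eq:refined}. So let $m\ge43$.

The variable $(X-\mu)/\sigma$ is the sum of the $m$ variables $(Y_l-\E Y_l)/\sigma$, each of which satisfies \eqref{eq:third}. Since $|z_1+\dots+z_m|^3\le m^2\sum_l|z_l|^3$, we have $\sum_n|t_n|^3p_S(n)\le3m^38^{43-m}$ when $|S|\le42$. Summing over $S$,
\begin{equation}\label{eq:rweighted}
\sum_n(1+|t_n|^3)\,r(n)\le Cm^34^{-m}\le C2^{-m}.
\end{equation}
This is the second part of \eqref{eq:main}.

Let $G(u)=\sum_ng(n)e^{iut_n}$ and $s\in\{0,1,2,3\}$. By \eqref{eq:rweighted}, $|G^{(s)}-H^{(s)}|\le C2^{-m}$ everywhere. For $|S|\ge43$, the function $\sum_np_S(n)e^{iut_n}$ is a product of $m$ factors. The $l$th factor is $e^{-iu\E Y_l/\sigma}$ times either $\hat\nu^{[l]}(u/\sigma)$ or $\hat\omega^{[l]}(u/\sigma)$, and by \eqref{eq:third} its first three derivatives are bounded by $3$. The $s$th derivative of the product is a sum of $m^s$ terms. In each term at most three factors are differentiated, so at least forty factors with $l\in S$ are not. We apply H\"older's inequality to forty of these, and bound all other undifferentiated factors by $1/8$. After summing over $S$ this gives
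\[
\int_{T<|u|\le\pi\sigma}|G^{(s)}(u)|\,du\le C2^mm^38^{-m}\sigma\lambda_0\le CT2^{-m}.
\]
Since $T2^{-m}=O(\tau^2)$, Fourier inversion yields
\[
\sigma(it_n)^sg(n)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}G^{(s)}(u)e^{-iut_n}\,du
=\frac1{2\pi}\int_{-T}^TH^{(s)}(u)e^{-iut_n}\,du+O(\tau^2).
\]
For $s=0$, this and \eqref{eq:low} give \eqref{eq:refined}. By \eqref{eq:derivatives}, the right-hand side also equals
\[
\frac1{2\pi}\int_\R\gamma^{(s)}(u)e^{-iut_n}\,du+O(\tau)=(it_n)^s\varphi(t_n)+O(\tau).
\]
Taking $s=0$ and $s=3$ proves the first part of \eqref{eq:main}.

The bound \eqref{eq:lower} follows from \eqref{eq:refined}, \eqref{eq:Abounds} and $r\ge0$. For \eqref{eq:tv}, comparison of a Riemann sum with its integral gives, for every $x\in\R$,
\[
\frac1\sigma\sum_n|\varphi'''(t_n-x)|\le\|\varphi'''\|_1+\frac{\|\varphi^{(4)}\|_1}\sigma .
\]
By \eqref{eq:A} and $1/\sigma\le4\tau$, it follows that $\sigma^{-1}\sum_n|A(t_n)|\le\kappa_1\tau+C\tau^2$. Let $L\ge1$. Using \eqref{eq:refined} for the $O(L\sigma)$ integers with $|t_n|\le L$ and \eqref{eq:main} for the others, we obtain
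\[
\sum_n|\Delta_n|\le\kappa_1\tau+C\big(L\tau^{4/3}+\tau L^{-2}+e^{-c/\tau^2}\big).
\]
The choice $L=\tau^{-1/9}$ gives \eqref{eq:tv}.
\end{proof}

Since \eqref{eq:split} needs no moments, it also applies to other limit laws.

\begin{corollary}\label{cor:stable}
For each $N$, let $S_N$ be a finite sum of independent monotone integer variables $X_{N,j}$. Suppose that $B_N\to\infty$ and that $\max_j\Pr[|X_{N,j}|>\eta B_N]\to0$ for every $\eta>0$. If $(S_N-a_N)/B_N$ converges in distribution to a non-degenerate stable law, possibly normal, with density $q$, then
\[
\sum_{n\in\Z}\Big|\Pr[S_N=n]-\frac1{B_N}q\Big(\frac{n-a_N}{B_N}\Big)\Big|\to0 .
\]
\end{corollary}

\begin{proof}
The limiting characteristic function has modulus $e^{-a|u|^\alpha}$ for some $a,\alpha>0$. Fix a large $L$ and take $\lambda_0=L/B_N$. Then $\max_jd_j\to0$ and $\prod_j(1-d_j)\to e^{-2aL^\alpha}$, so $\sum_jd_j\to2aL^\alpha$. Thus \eqref{eq:blocks} holds for large $N$ with $m=\lfloor aL^\alpha/(K+1)\rfloor$, and \eqref{eq:split} gives
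\[
\Pr[S_N=n]\ge g(n)=\frac1{2\pi}\int_{-\lambda_0}^{\lambda_0}f_{S_N}(\lambda)e^{-in\lambda}\,d\lambda+O(\lambda_04^{-m}).
\]
Let $D_N(n)$ be the difference in the statement. The characteristic functions of the normalized sums converge uniformly on $[-L,L]$, so
\[
\liminf_{N\to\infty}\inf_nB_ND_N(n)\ge-CL4^{-m}-\int_{|u|>L}e^{-a|u|^\alpha}\,du .
\]
The right-hand side tends to $0$ as $L\to\infty$. A stable density has bounded variation, so its Riemann sums over $\R$ and over half-lines converge to the corresponding integrals. It follows that $\sum_n\min\{D_N(n),0\}\to0$ and $\sum_nD_N(n)\to0$, which proves the claim.
\end{proof}

\section{Point Probabilities in the Worst Case}\label{sec:worst}

We now justify the three sharpness claims of the introduction.

\begin{example}[The leading constants]
Let the $X_j$ be Bernoulli variables with a fixed parameter $p\in(0,1/2)$. Then
\[
\sum_j\E\xi_j^3=\frac{1-2p}{p^2+(1-p)^2}\,\tau .
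\]
As $k\to\infty$, both $\tau$ and $1/\sigma$ have order $k^{-1/2}$ and $\rho$ has order $1/k$, with constants depending on $p$. By \eqref{eq:twosided} and \eqref{eq:Abounds}, $\sigma\Delta_n=-\frac16\varphi'''(t_n)\sum_j\E\xi_j^3+o(\tau)$ uniformly in $n$. Let $k\to\infty$ and then $p\to0$. Since $\varphi'''$ is odd, $\kappa_\infty$ cannot be lowered in either \eqref{eq:uniform} or \eqref{eq:lower}. Summing over $|t_n|\le L$, for arbitrarily large fixed $L$, shows the same for $\kappa_1$ in \eqref{eq:tv}.
\end{example}

\begin{example}[The two error terms]\label{ex:terms}
Let $M\ge1$, and let $k$ exceed a sufficiently large universal constant. We give two sums of $k$ monotone variables with $\sigma=\Theta(M\sqrt k)$ and $1/k\le\tau^2\le\rho\le10/k$. Up to constant factors, this covers every pair with $1/(4\sigma)\le\tau\le1$.

For the first sum, let the $X_j$ be geometric on $\{0,1,\dots\}$ with mean $M$. Their variance is $V=M(M+1)$, and their third and fourth central moments are $V(2M+1)$ and $V(1+9V)$. Hence $\sum_j\E\xi_j^3\ge2/\sqrt k$. Choose $n$ with $t_n\in[2,3]$, an interval on which $-\varphi'''\ge c$. Then \eqref{eq:refined} and \eqref{eq:Abounds} give $\Delta_n\ge c\tau/\sigma$.

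For the second sum, let $X_j$ be $0$ with probability $1/2$, and otherwise the difference of two independent Poisson variables of mean $M^2/2$. Its variance is $M^2/2$ and its fourth moment is at most $2M^4$. It is monotone, since
\[
f_{X_j}(\lambda)=\tfrac12+\tfrac12e^{-M^2(1-\cos\lambda)} .
\]
Here $H\ge2^{-k}$ everywhere, so \eqref{eq:inversion}, \eqref{eq:low} and $T\le\sigma$ give $\Delta_0\ge2^{-k-1}-C\tau/\sigma$.

Both sums have $\tau/\sigma=\Theta(1/(Mk))$ and $2^{-k}\ge e^{-7/\tau^2}$. Hence one of them satisfies $\max_n\Delta_n\ge c(\tau/\sigma+e^{-7/\tau^2})$. Letting $M\to\infty$ in the second sum also shows that the total mass of $r$ in \eqref{eq:main} cannot in general be smaller than $ce^{-7/\tau^2}$.
\end{example}

It remains to show that \eqref{eq:main} and \eqref{eq:lower} can fail when only the sum is monotone.

\begin{proposition}
There is a sequence of monotone variables $X$, each a sum of independent integer variables, along which $\tau\to0$, $\mu/\sigma\to0$ and $\sigma\Delta_0\le-c$.
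\end{proposition}

\begin{proof}
All summands but one will be multiples of a large integer $M$. The remaining one will give too little mass to $M\Z$, and we hide this defect in the phase of its characteristic function.

Let $q$ be the probability density proportional to $\int_{1/2}^1\chi(wx)^3\,dw$, so that $q(x)=\Theta((1+|x|)^{-6})$. Let $a$ be its characteristic function. The function $x\mapsto\chi(wx)^3$ is the characteristic function of a sum of six independent uniform variables on $[-w/2,w/2]$. By Fourier inversion, $a$ is therefore even, non-negative, non-increasing on $[0,\infty)$ and zero outside $[-3,3]$. For integers $M\ge1$, Poisson summation gives
\[
\sum_{x\in\Z}q(x/M)e^{i\lambda x}=Ma(M\lambda)\qquad\text{for }|\lambda|\le\pi .
\]
In particular, $\sum_{l\in\Z}q(l)=1$.

Fix $k\ge2$ and put $z(y)=e^{-k(1-\cos y)}$. For $\eta\in(0,1)$, take a smooth, real, odd, $2\pi$-periodic function $\vartheta$ that vanishes near $0$ and equals $\lambda^2$ on $[\eta,\pi-\eta]$. Let $W=e^{iN\vartheta}$. Van der Corput's lemma states that $|\int_Ie^{i\phi}|\le CB^{-1/2}$ if $\phi$ is real and smooth with $|\phi''|\ge B$ on the interval $I$. Hence every Fourier coefficient of every power $W^s$, $s\ge1$, has modulus at most $2\eta/\pi+CN^{-1/2}$. We choose $N$ so that this is at most $\eta$. Define
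\[
V(\lambda,y)=\frac{W(\lambda)-z(y)/2}{1-W(\lambda)z(y)/2}.
\]
Then $|V|=1$, and $V=1$ wherever $W=1$. Moreover,
\[
\frac Vz=-\frac12+U,\qquad\text{where}\quad U=\sum_{s\ge1}\frac{1-z^2/4}{z}\Big(\frac z2\Big)^{s-1}W^s .
\]

Write $U(\lambda,y)=\sum_{j,l}u(j,l)e^{i(j\lambda+ly)}$. The coefficients are real, because $U(-\lambda,-y)=\overline{U(\lambda,y)}$. The $C^6$ norms of the functions of $y$ that multiply the powers $W^s$ have a finite sum, which depends only on $k$. Together with the smoothness of $U$, this gives
\[
|u(j,l)|\le(1+|l|)^{-6}\min\big\{C_k\eta,\ C_{k,W}(1+|j|)^{-8}\big\},
\]
where subscripts show what the constants depend on. The $x$th Fourier coefficient of $U(\lambda,M\lambda)$ is $u_M(x)=\sum_lu(x-Ml,l)$. Let $l_0$ be an integer nearest to $x/M$. For $l\ne l_0$ we have $|x-Ml|\ge M|l-l_0|/2$ and $1+|l_0|\le2|l-l_0|(1+|l|)$. Using the first bound for $l=l_0$ and the second for $l\ne l_0$, we get
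\[
|u_M(x)|\le\big(C_k'\eta+C_{k,W}'M^{-8}\big)\,q(x/M).
\]
Choose $\eta$, then $W$, and then $M\ge k$, so that $q(0)|u_M(x)|\le q(x/M)/k$ for all $x$ and $W=1$ on $[-3/M,3/M]$. The function
\[
p_0(x)=\frac{q(x/M)-\frac12q(0)\mathbf 1_{x=0}+q(0)u_M(x)}{M+q(0)}
\]
is then non-negative, and for $|\lambda|\le\pi$,
\[
\hat p_0(\lambda)=\frac{Ma(M\lambda)+q(0)V(\lambda,M\lambda)/z(M\lambda)}{M+q(0)} .
\]
As $\hat p_0(0)=1$, it is the mass function of a variable $X_0$.

Let each of $X_1,\dots,X_k$ be $M$ times the difference of two Poisson variables of mean $1/2$, with all variables independent, and put $X=X_0+\dots+X_k$. Then $f_X(\lambda)=\hat p_0(\lambda)z(M\lambda)$. Since $V=1$ wherever $a(M\lambda)\ne0$,
\[
|f_X(\lambda)|=\frac{Ma(M\lambda)z(M\lambda)+q(0)}{M+q(0)}\qquad\text{for }|\lambda|\le\pi .
\]
The product $az$ is non-increasing on $[0,3]$ and zero on $[3,\infty)$, so $X$ is monotone.

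Now let $k\to\infty$. From $p_0(x)\le2q(x/M)/M$ we get $\E|X_0|^3=O(M^3)$. Thus $\mu=O(M)$, $\sigma\sim M\sqrt k$ and $\tau=O(k^{-1/2})$. The probabilities
\[
z_l=\Pr[X_1+\dots+X_k=-Ml]=\frac1{2\pi}\int_{-\pi}^\pi z(y)\cos(ly)\,dy
\]
satisfy $z_l\le z_0$, and $z_l\sim(2\pi k)^{-1/2}$ for each fixed $l$. By dominated convergence,
\[
\sqrt{2\pi}\,\sigma\Pr[X=0]=\sqrt{2\pi}\,\sigma\sum_lp_0(Ml)z_l\to\sum_lq(l)-\frac{q(0)}2=1-\frac{q(0)}2 .
\]
Since $\sqrt{2\pi}\,\varphi(t_0)\to1$, the result follows.
\end{proof}

\section{Point Probabilities in the Tail}\label{sec:tail}

As in~\cite{AAKT}, exponential tilting moves the estimates from the mean into the tail. Let $X=\sum_jX_j$ be a non-constant sum of independent integer variables, and let $\theta$ be an interior point of the set where $\E[e^{\theta X}]$ is finite. Let the $Y_j$ be independent, with $\Pr[Y_j=x]$ proportional to $e^{\theta x}\Pr[X_j=x]$, and put $Y=\sum_jY_j$. Then
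\[
\Pr[X=n]=\E[e^{\theta(X-n)}]\Pr[Y=n].
\]
Write $\sigma_Y,\tau_Y,\rho_Y$ for the parameters $\sigma,\tau,\rho$ of the tilted sum. A variable is \emph{strongly monotone} in the sense of~\cite{AAKT} if it has a tilt with $\theta\ne0$ and all of its tilts are monotone. So $Y$ is monotone if $X$ is strongly monotone, and likewise for $Y_j$ and $X_j$.

\begin{theorem}\label{thm:tail}
Suppose that $\E Y=n$ is an integer and that $\tau_Y\le1$. Define $\mathcal E$ by
\[
\Pr[X=n]=\frac{\E[e^{\theta(X-n)}]}{\sqrt{2\pi}\,\sigma_Y}\,(1+\mathcal E).
\]
If $Y$ is monotone, then
\[
|\mathcal E|\le C\min\{\tau_Y,\rho_Y\}+\sqrt{2\pi}\,\sigma_Ye^{-1/(48\tau_Y^2)} .
\]
If each $Y_j$ is monotone, then also $\mathcal E\ge-C\min\{\tau_Y,\rho_Y\}$.
\end{theorem}

\begin{proof}
For the sum $Y$ we have $t_n=0$ and $\mathcal E=\sqrt{2\pi}\,\sigma_Y\Delta_n$. Since $\varphi'''(0)=0$, \eqref{eq:Abounds} and the bounds on $\delta$ give $|A(0)|+\delta\le C\min\{\tau_Y,\rho_Y\}$. The two claims now follow from \eqref{eq:twosided} and \eqref{eq:refined}, respectively.
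\end{proof}

The corresponding estimate in~\cite[Thm.~2]{AAKT} is $|\mathcal E|\le C\sigma_Y\tau_Y^2$.

\begin{example}
Let each $X_j$ be Bernoulli, Poisson or geometric, with arbitrary parameters. Then $Y_j$ is of the same type. If $V_j=\Var[Y_j]$, the fourth central moment of $Y_j$ is at most $V_j(1+9V_j)$. With $N=\sigma_Y^2/(1+9\max_jV_j)$ we thus have $\tau_Y^2\le\rho_Y\le1/N$. If $\E Y=n$ and $N\ge1$, Theorem~\ref{thm:tail} gives
\[
-\frac CN\le\mathcal E\le\frac CN+\sqrt{2\pi}\,\sigma_Ye^{-N/48}.
\]
When the $V_j$ are bounded by a constant, the relative error is $O(\sigma_Y^{-2})$, compared with $O(\sigma_Y^{-1})$ in~\cite{AAKT}.
\end{example}

\end{document}
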